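# Iterating the Conditional Value-at-Risk: Generalized Pareto Limits and Pickands Estimation without Regular Variation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Pickands estimator based on the Conditional Value-at-Risk (CVaR) averages the upper order statistics once. This paper asks what happens when the averaging is repeated. We first show that iterated CVaR transforms can only have generalized Pareto limits, and we find the domain of attraction for every shape $\gamma<1$. It is strictly larger than the classical one and contains, for $\gamma=0$, the Poisson and geometric laws. With a slowly growing number of averagings, the Pickands estimator is consistent exactly on this domain. We then let the number of averagings be about $c\log m$, where $m$ is the number of order statistics used. The estimator converges to $\min(\gamma,1-c)$. If $\gamma+c<1/2$, it obeys a studentized central limit theorem that needs no regular variation. If $1/2<\gamma+c<1$, its limit law on the classical domain is a non-normal functional of a Poisson process.

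## 1 Introduction

Let $X_1,\dots,X_n$ be independent copies of a random variable $X$ with distribution function (d.f.) $F$, and let $X_1^{(n)}\ge\dots\ge X_n^{(n)}$ be their order statistics. We write $F\in\mathscr D(G_\gamma)$ when the affinely normalized maximum converges in law to
$$G_\gamma(x)=\exp\{-(1+\gamma x)^{-1/\gamma}\},\qquad 1+\gamma x>0 .$$
Equivalently, the rescaled excesses over a high threshold converge to the generalized Pareto distribution (GPD)
$$H_\gamma(x)=1-(1+\gamma x)^{-1/\gamma},\qquad x\ge0,\quad 1+\gamma x>0 .$$
Formulas at $\gamma=0$ are read by continuity. This is a regular variation condition, and it fails for laws as simple as the Poisson and the geometric (Anderson, 1970).

Pickands (1975) estimated $\gamma$ from a ratio of two spacings of order statistics, which is location and scale invariant. Drees (1995), Yun (2002) and Segers (2005) improved the variance of his estimator. Chen (2021) replaced the order statistics by the CVaR order statistics $Y_k^{(n)}=k^{-1}\sum_{i\le k}X_i^{(n)}$ and obtained consistency for $\gamma<1$. Li and Polak (2024a) obtained asymptotic normality for $\gamma<1/2$ under a second-order condition, and Li and Polak (2024b) treated smoothed versions. All these results assume $F\in\mathscr D(G_\gamma)$.

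A CVaR curve is itself a quantile function, so it can be averaged again. Put $\bar F=1-F$, $Q(t)=F^{-1}(1-t)$ and
$$V_0=Q,\qquad V_r(t)=\frac1t\int_0^tV_{r-1}(s)\,ds,\qquad 0<t<1 .$$
Thus $V_1$ is the CVaR, and $V_2$ is the second-order superquantile of Rockafellar and Royset (2018). For real $k\in(0,n)$, let $Y^{(n)}_{k,r}$ be $V_r(k/n)$ computed from the empirical d.f. $F_n$. We study
$$\widehat\gamma^{(r)}_{n,m}(u,v)=\frac1{\log v}\log\frac{Y^{(n)}_{m,r}-Y^{(n)}_{um,r}}{Y^{(n)}_{vm,r}-Y^{(n)}_{uvm,r}},\tag{1.1}$$
which is set to $-\infty$ if the denominator vanishes. Up to the rounding of ranks, $r=0$ gives Yun's estimator and $r=1$ gives Chen's. We fix $u,v\in(0,1)$. Other values reduce to these by relabeling the four ranks.

What does (1.1) estimate when $r\to\infty$, and how many averagings can a sample bear? We show that repeated averaging removes the need for regular variation. All that matters is the growth exponent of the mean excess $V_1-Q$. If this exponent is $\gamma$ and $r/\log m\to c$, then the two barriers $\gamma<1$ and $\gamma<1/2$ of the CVaR-based estimator become
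$$\gamma+c\le1\quad\text{for consistency},\qquad \gamma+c<\tfrac12\quad\text{for asymptotic normality}.$$
Neither constant can be increased.

The closest earlier work is the following.

- For $\gamma>0$, our tail condition is the class $\mathcal M$ of Cadena and Kratz (2014). Cadena (2015) estimates its index by $\log X^{(n)}_{k+1}/\log(n/k)$. That estimator requires $\gamma>0$, and a change of units moves it by a term of order $1/\log(n/k)$.
- Canto e Castro and Dias (2011) adapt Pickands-type statistics to max-semistable laws. Bertail et al. (2024) treat discrete laws with regularly varying tails.
- Mason (1982) characterized regular variation by the consistency of the Hill estimator. Theorem 4.2 is a counterpart for (1.1).
- A change of variables turns CVaR iteration into the iterated integration of a tail. Harkness and Shantaram (1969) studied that operation through moment ratios; see also Arab et al. (2019) and Jedidi et al. (2024). Our identification of the limit laws follows their idea. The passage between moments and tails is a Tauberian argument of the kind in Kasahara (1978).
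- The two critical values resemble those for sums of random exponentials (Ben Arous et al., 2005). Poisson functionals also occur as limits of extreme sums and of $L$-statistics with fixed weights (Csörgő et al., 1991; Mason and Shorack, 1992).

To our knowledge, neither the domains of attraction of iterated CVaR nor the estimator (1.1) with growing $r$ have been studied.

Section 2 states the tail conditions, and Section 3 gives the limit theorem for the iterated transform. Section 4 contains the results on the estimator. Examples follow in Section 5, and Section 6 concludes. The proofs are in Appendix A.

## 2 The CVaR-based Growth Conditions

### 2.1 First-order Conditions

Let $M(t)=V_1(t)-Q(t)$. For $\gamma<1$, we write $F\in\mathscr M_\gamma$ if $M$ is finite and positive and
$$\lim_{t\downarrow0}\frac{\log M(t)}{\log(1/t)}=\gamma .\tag{2.1}$$

If $F\in\mathscr D(G_\gamma)$ with $\gamma<1$, then $M$ is regularly varying at zero with index $-\gamma$, and
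$$\lim_{t\downarrow0}\frac{Q(ty)-Q(t)}{(1-\gamma)M(t)}=\frac{y^{-\gamma}-1}{\gamma},\qquad y>0 .\tag{2.2}$$
This standard fact follows from Theorems 1.1.6 and B.2.18 of de Haan and Ferreira (2006). Hence $\mathscr D(G_\gamma)\subset\mathscr M_\gamma$. The next result describes the larger class.

**Proposition 2.1.**

(a) *For $0<\gamma<1$, $F\in\mathscr M_\gamma$ if and only if $\log\bar F(x)/\log x\to-1/\gamma$ as $x\to\infty$.*

(b) *For $\gamma<0$, $F\in\mathscr M_\gamma$ if and only if the right endpoint $x_F$ is finite and $\log\bar F(x_F-h)/\log h\to-1/\gamma$ as $h\downarrow0$.*

(c) *The Poisson and geometric laws belong to $\mathscr M_0$.*

Our standing assumption is the following.

**Condition 2.1.** The sequences $m=m(n)$ and $r=r(n)$ tend to infinity, $m/n\le t_0$ for some $t_0<1$, and $r/\log m\to c\in[0,\infty)$. For some $\gamma<1$, at least one of the following holds:

(a) $F\in\mathscr M_\gamma$ and $\log(n/m)=O(r)$;

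(b) $F\in\mathscr D(G_\gamma)$.

The sequence $m$ need not be intermediate. One may take $m=n/2$, because averaging itself moves the weight into the tail.

Let $\Gamma_r$ be a sum of $r$ independent standard exponential variables. By induction, $V_r(t)=E\,Q(te^{-\Gamma_r})$. The d.f. $g_r$ of $e^{-\Gamma_r}$ is concave on $[0,\infty)$, and
$$g_r(s)=s\sum_{j<r}\frac{\log^j(1/s)}{j!},\qquad 0<s\le1 .$$
Put $\varphi_r(s)=g_r(s/u)-g_r(s)$. Since $P\{Q(te^{-\Gamma_r})>w\}=g_r(\bar F(w)/t)$, whenever $V_r$ is finite we have
$$D_r(t):=V_r(ut)-V_r(t)=\int_{\mathbb R}\varphi_r\big(\bar F(w)/t\big)\,dw .\tag{2.3}$$
The population version of (1.1) is $\gamma_r(m/n)$, where
$$\gamma_r(t)=\frac1{\log v}\log\frac{D_r(t)}{D_r(vt)},$$
again with the value $-\infty$ if the denominator vanishes.

### 2.2 Second-order Conditions

The next condition is used only to bound the bias. It allows oscillations that never die out.

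**Condition 2.2.** For some $\gamma<1$ and $\beta>0$,
$$M(t)=t^{-\gamma}\{A(\log(1/t))+O(t^\beta)\},\qquad t\downarrow0,$$
where $A$ is measurable, has period $2\pi/\omega$, and is bounded away from zero and infinity.

**Proposition 2.2.** *Under Condition 2.2, as $r\to\infty$ and uniformly in $t\le t_0<1$,*
$$\gamma_r(t)-\gamma=O\left(\Big(1+\frac{\omega^2}{(1-\gamma)^2}\Big)^{-r/2}+t^\beta\Big(1+\frac{\beta}{1-\gamma}\Big)^{-r}\right).\tag{2.4}$$
*The first term is absent if $A$ is constant. The second is absent if the remainder in Condition 2.2 vanishes identically.*

## 3 The Iterated CVaR Transform

Let $\xi$ be uniform on $(0,1)$. Then $V_0(\xi)$ has d.f. $F$, and the law of $V_r(\xi)$ is its $r$-fold CVaR transform.

**Theorem 3.1.** *Suppose that $V_r$ is finite for every $r$.*

(a) *If $(V_r(\xi)-b_r)/a_r$ has a nondegenerate limit law for some $a_r>0$ and $b_r\in\mathbb R$, then that law is $H_\gamma$ for some $\gamma\le1$, up to location and scale.*

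(b) *For $\gamma<1$, the following are equivalent:*

1. *$(V_r(\xi)-b_r)/a_r$ converges in law to $H_\gamma$ for some $a_r>0$ and $b_r$;*
2. *$F\in\mathscr M_\gamma$;*
3. *$\gamma_r(t)\to\gamma$ as $r\to\infty$ for one triple $(t,u,v)\in(0,1)^3$;*
4. *$\gamma_r(t)\to\gamma$ as $r\to\infty$ for every such triple.*

The GPD thus arises from a second limiting operation, in which no threshold tends to the endpoint. By statement 3, a single Pickands ratio at a single level decides whether the whole distribution converges.

## 4 Asymptotic Behavior of the Iterated CVaR-based Pickands Estimator

Write $\widehat\gamma_n=\widehat\gamma^{(r)}_{n,m}(u,v)$. For $\gamma+c<1$, define the positive exponent
$$\kappa=\begin{cases}\dfrac12-c\log\dfrac{2-2\gamma}{1-2\gamma},&\gamma+c<\frac12,\\[3mm] 1-\gamma-c-c\log\dfrac{1-\gamma}{c},&\frac12\le\gamma+c<1,\end{cases}$$
where the logarithmic term is zero if $c=0$.

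**Theorem 4.1 (Consistency).** *Under Condition 2.1,*
$$\widehat\gamma_n\xrightarrow{p}\min(\gamma,\,1-c)\qquad\text{and}\qquad\gamma_r(m/n)\to\gamma .$$
*If $\gamma+c<1$, then $\widehat\gamma_n-\gamma_r(m/n)=O_p(m^{-\kappa+\varepsilon})$ for every $\varepsilon>0$.*

Beyond $(1-\gamma)\log m$ averagings, the limit no longer depends on the distribution. The next result shows that the class $\mathscr M_\gamma$ cannot be enlarged.

**Theorem 4.2.** *Let $F$ be any d.f., let $\gamma<1$, and let $m=tn$ with $t\in(0,1)$ fixed. Then $F\in\mathscr M_\gamma$ if and only if $\widehat\gamma_n\xrightarrow{p}\gamma$ for every sequence $r\to\infty$ with $r=o(\log n)$.*

For the central limit theorem, put $t=m/n$ and
$$\sigma_n^2=\frac1{nt^2\log^2v}\operatorname{Var}\left(\int_{-\infty}^X\left\{\frac{\varphi_r'(\bar F(w)/t)}{D_r(t)}-\frac{\varphi_r'(\bar F(w)/(vt))}{vD_r(vt)}\right\}dw\right).$$
Let $\widehat\sigma_n^2$ be the same expression, including the variance, computed from $F_n$.

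**Theorem 4.3 (Asymptotic Normality).** *Suppose that Condition 2.1 holds and $\gamma+c<1/2$. Then*
$$\frac{\widehat\gamma_n-\gamma_r(m/n)}{\widehat\sigma_n}\xrightarrow{d}\mathcal N(0,1),\qquad \frac{\widehat\sigma_n}{\sigma_n}\xrightarrow{p}1,\qquad \sigma_n=\frac1{\sqrt m}\Big(\frac{2-2\gamma}{1-2\gamma}\Big)^{r+o(r)} .$$

The theorem requires neither continuity of $F$ nor regular variation. To see that the constant $1/2$ is sharp, let $\Pi$ be a unit-rate Poisson process and define
$$S_{\gamma,c}=\int_0^\infty\Big\{\Pi(p)^{1-c}\,\mathbf 1\{\Pi(p)>0\}-p^{1-c}\Big\}\,p^{-\gamma-1}\,dp ,$$
$$\varsigma_n=\frac{v^{\gamma+c-1}-1}{\log(1/v)}\cdot\frac{(1-\gamma)M(1/n)\,\varphi_r(1/m)}{D_r(m/n)} .$$

**Theorem 4.4.** *Suppose that Condition 2.1 holds with $F\in\mathscr D(G_\gamma)$.*

(a) *If $1/2<\gamma+c<1$, then $\varsigma_n=m^{-\kappa+o(1)}$ and*
$$\frac{\widehat\gamma_n-\gamma_r(m/n)}{\varsigma_n}\xrightarrow{d}S_{\gamma,c}.$$
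*The law of $S_{\gamma,c}$ is continuous and is not normal.*

(b) *If $\gamma+c=1/2$ and $c\ne1$, then $(\widehat\gamma_n-\gamma_r(m/n))/\sigma_n^*\xrightarrow{d}\mathcal N(0,1)$ for a deterministic sequence $\sigma_n^*=m^{-\kappa+o(1)}$.*

Theorems 4.1 and 4.3 and Proposition 2.2 immediately give the following.

**Corollary 4.1.** *Suppose that Conditions 2.1 and 2.2 hold with $0<c<1-\gamma$. Then $\widehat\gamma_n-\gamma=O_p(m^{-\eta})$ for some $\eta>0$. If also $\gamma+c<1/2$ and the bound (2.4) at $t=m/n$ is $O(m^{-\kappa-\varepsilon})$ for some $\varepsilon>0$, then*
$$(\widehat\gamma_n-\gamma)/\widehat\sigma_n\xrightarrow{d}\mathcal N(0,1).$$

The polynomial rate requires no knowledge of the period or of the sign of $\gamma$.

## 5 Examples

**Lattice tails.** Let $E$ be standard exponential and let $X=(e^{\gamma\lfloor E\rfloor}-1)/\gamma$ with $\gamma<1$. This is a geometric law for $\gamma=0$ and a St. Petersburg law for $\gamma>0$. Here $M(e^{-y})$ is a constant multiple of $e^{\gamma y-(1-\gamma)(\lceil y\rceil-y)}$. So $F\notin\mathscr D(G_\gamma)$, while Condition 2.2 holds with $\omega=2\pi$ and no remainder. Take $u=v=1/2$.

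No fixed $r\ge1$ gives consistency for all intermediate sequences. By (A.3) below, $e^{-\gamma x}D_r(e^{-x})$ is continuous with period 1. One of its nonconstant Fourier coefficients is proportional to
$$\zeta^{-r}\int_0^{\log2}e^{(1-\zeta)w}dw\ne0,\qquad \zeta=1-\gamma+2\pi i .$$
The function therefore cannot also have the irrational period $\log 2$. Hence, for some $x_0>0$, the values $\gamma_r(e^{-x_0-j})$, $j\in\mathbb N$, all equal one number different from $\gamma$. By the fixed-$r$ convergence in the proof of Theorem 4.2, the estimator tends to that number when $m=ne^{-x_0-j(n)}$ and $j(n)\to\infty$ slowly enough.

With growing $r$ the rate is polynomial. For instance, take $\gamma=0$, $m=n/2$ and $r=\lceil\frac15\log n\rceil$. The bias exponent is $\frac1{10}\log(1+4\pi^2)\approx0.370$, which exceeds $\kappa=\frac12-\frac15\log2\approx0.361$. The studentized intervals are asymptotically valid for $\gamma$ itself and have length $n^{-\kappa+o(1)}$.

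**Poisson data.** Take $m=n/2$ and $r\sim c\log n$. The estimator converges to $0$ for $0<c\le1$ and to $1-c$ for $c>1$. For $c<1/2$ it is asymptotically normal around $\gamma_r(1/2)$.

**Regular tails.** Suppose that Condition 2.2 holds with $A$ constant and $\gamma<1/2$, and take $m=n^{2\beta/(2\beta+1)}$. For every $c\in(0,\frac12-\gamma)$, Corollary 4.1 gives a centered normal limit at rate $m^{-\kappa+o(1)}$. As $c\downarrow0$, the rate exponent in $n$ tends to $\beta/(2\beta+1)$, the optimal value for Pareto-type tails (Hall and Welsh, 1984). The same sequences $m$ and $r$ give consistency on all of $\mathscr M_\gamma$.

## 6 Conclusion

Repeated CVaR averaging leads to the generalized Pareto laws under the logarithmic condition (2.1) alone. The corresponding Pickands estimator keeps its location and scale invariance and is consistent exactly on this class. Its behavior is governed by $\gamma+r/\log m$: normality is lost when the limit of this quantity exceeds $1/2$, and consistency is lost when it exceeds $1$. We have not treated the domain of attraction of $H_1$, or the fluctuations at $(\gamma,c)=(-1/2,1)$ and for $\gamma+c\ge1$.

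## Appendix A: Proofs

Throughout, $\lambda=1-\gamma$, $a=\log(1/u)$, $b=\log(1/v)$ and $\varphi=\varphi_r$. Constants $C$ do not depend on $n$ or $r$.

Let $\mu$ be the image of Lebesgue measure on $\{w:0<\bar F(w)<1\}$ under $w\mapsto-\log\bar F(w)$, and let $\nu(dy)=e^{-y}\mu(dy)$. Since $Q(t)\le w$ if and only if $\bar F(w)\le t$,
$$\mu[y,y')=Q(e^{-y'})-Q(e^{-y}),\qquad \nu[y,\infty)=e^{-y}M(e^{-y}).\tag{A.1}$$
Thus $F\in\mathscr M_\gamma$ means that $\log\nu[y,\infty)\sim-\lambda y$. Next,
$$\varphi(e^{-z})=P(z-a<\Gamma_r\le z)=e^{-z}k(z),\qquad k(z):=\int_0^ae^w\frac{(z-w)_+^{r-1}}{(r-1)!}\,dw .\tag{A.2}$$
With $I_j(x)=\int(y-x)_+^j\,\nu(dy)/j!$, formula (2.3) becomes
$$D_r(e^{-x})=e^x\int k(y-x)\,\nu(dy)=\int_x^{x+a}e^yI_{r-1}(y)\,dy .\tag{A.3}$$

**Proof of Proposition 2.1**

Consider the pair of bounds
$$\mu[y,y+1)\le e^{\gamma y+o(y)},\qquad \mu[y,(1+\varepsilon)y)\ge e^{\gamma y+o(y)}\quad\text{for every }\varepsilon>0 .$$
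This pair is equivalent to each of the following relations:

- $\log\nu[y,\infty)\sim-\lambda y$;
- $\log\mu[1,y)\sim\gamma y$, when $\gamma>0$;
- $\log\mu[y,\infty)\sim\gamma y$, when $\gamma<0$.

To obtain a relation from the pair, sum the upper bound over unit intervals and let $\varepsilon\downarrow0$ in the lower bound. Conversely, each relation gives the upper bound by monotonicity. It gives the lower bound by subtracting the masses at $y$ and $(1+\varepsilon)y$, which have different exponential orders.

By (A.1), the last two relations say that $\log Q(e^{-y})\sim\gamma y$ and that $\log(x_F-Q(e^{-y}))\sim\gamma y$. Inverting these monotone functions proves (a) and (b).

In (c), $\mu$ has unit atoms at the points $-\log\bar F(j)$. These are asymptotic to $j\log j$ for the Poisson law and to a multiple of $j$ for the geometric law. In both cases the pair of bounds holds with $\gamma=0$. ∎

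**Proof of Proposition 2.2**

For $x\ge\log(1/t_0)$ and $j\ge2$, Fubini's theorem and (A.1) give
$$I_j(x)=\int_0^\infty\frac{z^{j-1}}{(j-1)!}\,\nu[x+z,\infty)\,dz=\frac{e^{-\lambda x}}{\lambda^j}\Big\{E\,A(x+\Gamma_j/\lambda)+O\big(e^{-\beta x}(1+\beta/\lambda)^{-j}\big)\Big\}.$$
The Fourier coefficients $A_l$ of $A$ are bounded, and $A_0>0$. Therefore
$$E\,A(x+\Gamma_j/\lambda)=\sum_{l\in\mathbb Z}A_le^{il\omega x}(1-il\omega/\lambda)^{-j}=A_0+O\big((1+\omega^2/\lambda^2)^{-j/2}\big).$$
By (A.3), $D_r(t)$ equals $A_0\lambda^{1-r}t^{-\gamma}\int_0^ae^{\gamma w}dw$ up to a relative error of the order in (2.4). The same holds at $vt$, and the claim follows. ∎

**Deterministic estimates**

Assume Condition 2.1. Put $t=m/n$, $\ell=\log m$ and $d=\frac12\log(1/t_0)$. Let $\mu_n$ be the image of $\mu/M(t)$ under $y\mapsto y+\log t$, restricted to $[-d,\infty)$. Let $\nu_n(dz)=e^{-z}\mu_n(dz)$. Then
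$$\nu_n[z,\infty)=e^{-z}\frac{M(te^{-z})}{M(t)}=e^{-\lambda z+o(r+|z|)},\qquad z\ge-d .\tag{A.4}$$
Here $o(r+|z|)$ denotes a term that, for each $\varepsilon>0$, is bounded in modulus by $\varepsilon(r+|z|)$ for all $z$ once $n$ is large.

In case (a) of Condition 2.1, (A.4) follows from (2.1) and $\log(1/t)=O(r)$. In case (b) it follows from Potter's bounds (Bingham et al., 1987, Theorem 1.5.6), in the form
$$\Big|\log\frac{M(s)}{M(s')}+\gamma\log\frac s{s'}\Big|\le C_\varepsilon+\varepsilon\Big|\log\frac s{s'}\Big|,\qquad s,s'\le\sqrt{t_0}.\tag{A.5}$$
In both cases we use that $\log M$ is locally bounded, since $sM(s)$ is monotone, finite and positive.

Summing (A.4) over unit intervals gives, for fixed $\theta$,
$$\int_{[-d,z]}e^{\theta y}\nu_n(dy)\le e^{(\theta-\lambda)z+o(r+|z|)}\quad(\theta\ge\lambda),\qquad \int_{[z,\infty)}e^{\theta y}\nu_n(dy)\le e^{(\theta-\lambda)z+o(r+|z|)}\quad(\theta<\lambda).\tag{A.6}$$
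Taking a difference in (A.4) gives, for fixed $0<s<s'$,
$$\nu_n[sr,s'r)=e^{-\lambda sr+o(r)} .\tag{A.7}$$

We need three facts about $k$. First, Stirling's bound gives $z_+^j/j!\le(2\pi j)^{-1/2}\theta^{-j}e^{\theta z}$. Hence, for $r\ge4$ and uniformly for $\theta$ in any interval $(0,\Theta]$,
$$0\le k^{(i)}(z)\le Cr^{-1/2}\theta^{1-r}e^{\theta z},\qquad i=0,1,2,\quad z\in\mathbb R .\tag{A.8}$$
Second, for bounded $h$, fixed $s>0$, and uniformly in $z\ge\varepsilon r$,
$$k(sr+h)=(es)^re^{o(r)},\qquad \frac{k(z+h)}{k(z)}=e^{hr/z}+o(1),\qquad \frac{k'(z)}{k(z)}=\frac rz+o(1).\tag{A.9}$$
Third, $0\le k(z-b)/k(z)\le(1-b/z)_+^{r-1}$ for $z>0$. Together with (A.9), this yields
$$\sup_{z>0}\big|k(z-b)/k(z)-v^{r/z}\big|\to0 .\tag{A.10}$$

Finally, put
$$\Delta_n=\frac{D_r(t)}{M(t)}=\int k\,d\nu_n,\qquad \tau=v^{1-\gamma_r(t)}=\frac1{\Delta_n}\int k(z-b)\,\nu_n(dz),\qquad \Phi(s)=1+\log s-\lambda s .$$

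**Lemma A.1.** *Let $L_n\in(0,\infty]$ satisfy $r/L_n\to c'<\infty$, and suppose that*
$$e^{-C}k(z-C)\mathbf 1\{z\le L_n-C\}\le w_n(z)\le e^Ck(z+C)\mathbf 1\{z\le L_n+C\}.$$
*Under the probability measure proportional to $w_n\,d\nu_n$, the variable $z/r$ tends in probability to $s_*=1/\max(\lambda,c')$, uniformly over such $w_n$. Moreover, $\Delta_n=\lambda^{-r}e^{o(r)}$ and $\gamma_r(t)\to\gamma$.*

*Proof.* The function $\Phi$ increases strictly up to $1/\lambda$ and decreases strictly afterwards. By (A.7) and (A.9) with $s<s'<s_*$ and $s\uparrow s_*$, the total mass is at least $e^{r\Phi(s_*)+o(r)}$.

Use (A.6) and (A.8) with $\theta=1/s$. For $s<s_*$, the mass of $\{z\le sr\}$ is at most $e^{r\Phi(s)+o(r)}$. For $s>s_*$, the same bound holds for $\{z\ge sr\}$ if $c'<\lambda$, and that set eventually has mass zero if $c'\ge\lambda$. This proves the concentration.

Now take $w_n=k$ and $L_n=\infty$. By (A.10), $\tau\to v^\lambda$, so $\gamma_r(t)\to\gamma$. The lower bound on the mass reads $\Delta_n\ge\lambda^{-r}e^{o(r)}$. The matching upper bound follows from (A.6) and (A.8) on letting $\theta\uparrow\lambda$. ∎

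**Proof of Theorem 3.1**

(a) Put $q_r(x)=V_r(e^{-x})$ and $\psi_r=I_{r-1}/a_r$. Convergence in law means that $(q_r-b_r)/a_r$ converges to a finite, nondecreasing, nonconstant function $q$ at its continuity points. By (A.3), $q_r'/a_r=e^x\psi_r$.

Since $I_j'=-I_{j-1}$, the functions $\psi_r$, $-\psi_r'$ and $\psi_r''$ are nonnegative and nonincreasing. Any such function $h$ satisfies $h(x)\le\frac2x\int_{x/2}^xh$. Applying this to the three functions in turn shows that they are locally bounded on $(0,\infty)$, uniformly in $r$.

By the Arzelà–Ascoli theorem, $(\psi_r)$ is relatively compact in $C^1_{\rm loc}(0,\infty)$. Every limit point $\psi$ satisfies $dq=e^x\psi\,dx$. So $\psi_r\to\psi$ in $C^1_{\rm loc}$, and $\psi\not\equiv0$. Now
$$-\psi_r'=(a_{r-1}/a_r)\,\psi_{r-1}.$$
Evaluating at a point where $\psi>0$ shows that $a_{r-1}/a_r$ has a limit $\lambda\in[0,\infty)$. Thus $\psi'=-\lambda\psi$, and $q'$ is a positive multiple of $e^{\gamma x}$ with $\gamma=1-\lambda\le1$. Since $H_\gamma^{-1}(1-e^{-x})=(e^{\gamma x}-1)/\gamma$, this proves (a).

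(b) *1 ⇒ 3.* This follows from the convergence of the quantile functions.

*2 ⇒ 4.* This is Lemma A.1 with $t$ fixed.

*4 ⇒ 1.* Take $u=v=e^{-1/j}$. The ratios of successive increments of $q_r$ on the grid $\{1/j,2/j,\dots\}$ tend to $e^{\gamma/j}$. Therefore
$$\frac{q_r(x)-q_r(1)}{q_r(2)-q_r(1)}\to\frac{\int_1^xe^{\gamma y}dy}{\int_1^2e^{\gamma y}dy}$$
for all rational $x>0$, and by monotonicity for all $x>0$.

*3 ⇒ 2.* Let $\tilde\nu$ be the image of $e^w\,dw\,\nu(dy)$, $0<w<a$, under $(w,y)\mapsto y+\log t-w$, restricted to $(0,\infty)$. Let $m_j=\int z^j\tilde\nu(dz)$, and let $E_j$ denote expectation under $z^j\tilde\nu(dz)/m_j$. By (A.3), statement 3 says that
$$E_j(1-b/z)_+^j\to e^{-b\lambda}.$$

Put $h(s)=e^{-b/s}$, $s_0=1/\lambda$ and $S=z/j$. Both $(1-b/z)_+^j$ and $(1-b/z)_+^{j+1}$ differ from $h(S)$ by $o(1)$, uniformly in $z>0$. Also, $E_{j+1}[\,\cdot\,]=E_j[S\,\cdot\,]/E_jS$. Applying the last display at $j$ and at $j+1$ gives
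$$E_j[h(S)-h(s_0)]=o(1),\qquad E_j\big[S\{h(S)-h(s_0)\}\big]=o(E_jS).$$
Consequently,
$$E_j\big[(S-s_0)\{h(S)-h(s_0)\}\big]=o(1+E_jS).$$
Since $h$ is strictly increasing, the integrand is nonnegative. On $\{|S-s_0|\ge\varepsilon\}$ it is at least a positive multiple of $|S-s_0|$. So $E_j|S-s_0|\le\varepsilon+o(1+E_j|S-s_0|)$ for every $\varepsilon>0$, and hence $E_j|S-s_0|\to0$.

It follows that $m_{j+1}/m_j\sim js_0$, and therefore $m_j=(js_0/e)^je^{o(j)}$. Markov's inequality gives $\tilde\nu[js_0,\infty)\le e^{-j+o(j)}$. For large $j$, the concentration of $S$ gives
$$\tilde\nu[(1-\varepsilon)js_0,\infty)\ge\frac{m_j}{2\{(1+\varepsilon)js_0\}^j}=e^{-j-j\log(1+\varepsilon)+o(j)} .$$
Thus $\log\tilde\nu[z,\infty)\sim-\lambda z$. Finally, $\tilde\nu[z,\infty)/(e^a-1)$ lies between $\nu[z-\log t+a,\infty)$ and $\nu[z-\log t,\infty)$. Hence $F\in\mathscr M_\gamma$. ∎

**Probabilistic estimates**

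Write $X_i=Q(\xi_i)$ with independent uniform $\xi_i$. Let $N_p=\#\{i:n\xi_i<p\}$, so that $n\bar F_n(w)=N_{n\bar F(w)}$.

As $p$ decreases, $N_p/p$ is a nonnegative martingale with mean 1 and variance at most $1/p$. Apply Doob's inequality for $p\le1$ and Kolmogorov's inequality on each block $[2^j,2^{j+1}]$. For $R\ge1$, the event
$$\Omega_R=\{|N_p-p|\le Rp^{3/4}\text{ for all }0<p\le n\}$$
then has probability at least $1-R^{-1}-5R^{-2}$.

Put $N(z)=N_{me^{-z}}$ and $\hat z=\log(m/N(z))$. On $\Omega_R$, for large $n$ and a constant $C=C(R)$:

- $N(-d)\ge m$;
- $N(z)\ge1$ for $z\le\ell-C$, and $N(z)=0$ for $z>\ell+C$;
- whenever $N(z)\ge1$,
$$|\hat z-z|\le C\min\{1,(e^z/m)^{1/4}\}.\tag{A.11}$$

**Lemma A.2.** *Let $f(0)=0$ and $|f^{(i)}(s)|\le Ks^{1-\theta-i}$ for $s>0$ and $i=0,1,2$, where $0\le\theta\le\Theta$. Let $N$ be binomial or Poisson with mean $p$, and let $W=N/p$. Then, with $C=C(\Theta)$,*
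$$E|f(sW)-f(s)-sf'(s)(W-1)|\le CKs^{1-\theta}\min(1,p^{-1}),$$
$$E|f(sW)-f(s)|\le CKs^{1-\theta}\min(1,p^{-1/2}).$$

*Proof.* On $\{W\ge1/2\}$, Taylor's formula bounds the remainder by $CKs^{1-\theta}\min\{|W-1|,(W-1)^2\}$. We have $E|W-1|\le2$ and $E(W-1)^2\le1/p$.

The event $\{W<1/2\}$ has probability at most $e^{-p/8}$ by Chernoff's bound. On it, either $W=0$ or $W\ge1/p$, so the remainder is at most $Ks^{1-\theta}\{2+(1+p)^\Theta\}$. This proves the first bound. Adding the linear term proves the second. ∎

**Proof of Theorem 4.1**

Put $\hat\tau=v^{1-\widehat\gamma_n}$ and $\hat\Delta_n=\int\varphi(N(z)/m)\,\mu_n(dz)$. Apply (2.3) to $F_n$. On $\Omega_R$ the range $z<-d$ contributes nothing, since $\varphi=0$ on $[1,\infty)$. With $w_n(z)=e^{z-\hat z}k(\hat z)\mathbf 1\{N(z)\ge1\}$, we get
$$\hat\Delta_n=\int w_n\,d\nu_n,\qquad \hat\tau=\frac1{\hat\Delta_n}\int_{\{w_n>0\}}\frac{k(\hat z-b)}{k(\hat z)}\,w_n(z)\,\nu_n(dz).$$
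Lemma A.1 applies with $L_n=\ell$. By (A.10) and (A.11), $\hat\tau\to v^{\max(\lambda,c)}$ uniformly on $\Omega_R$. As $R$ is arbitrary, $\widehat\gamma_n\xrightarrow{p}\min(\gamma,1-c)$. The convergence of $\gamma_r(t)$ is part of Lemma A.1.

Now let $c<\lambda$. Define
$$\chi(s)=v\varphi(s/v)-\tau\varphi(s),\qquad T_n=\int\{\chi(N(z)/m)-\chi(e^{-z})\}\,\mu_n(dz).$$
Since $\int\chi(e^{-z})\mu_n(dz)=0$, we have $\hat\tau-\tau=T_n/\hat\Delta_n$ on $\Omega_R$. By (A.2) and (A.8),
$$|\varphi^{(i)}(s)|+|\chi^{(i)}(s)|\le Cr^{-1/2}\theta^{1-r}s^{1-\theta-i},\qquad i=0,1,2 .\tag{A.12}$$

For $0<\delta<\lambda$, let $B_n(\delta)=m^{-\delta}(\lambda-\delta)^{-r}$. Then
$$\frac{B_n(\delta)}{\Delta_n}=m^{-J(\delta)+o(1)},\qquad J(\delta):=\delta-c\log\frac\lambda{\lambda-\delta}.$$
The function $J$ vanishes at zero and is strictly increasing on $[0,\lambda-c)$.

Let $0<\delta<\min(1/2,\lambda-c)$ and $0<\theta<\lambda-\delta$. Lemma A.2 and (A.6) give
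$$E|\hat\Delta_n-\Delta_n|+E|T_n|\le C\theta^{-r}m^{-\delta}\int e^{(\theta+\delta)z}\nu_n(dz)\le\theta^{-r}m^{-\delta}e^{o(r)}.\tag{A.13}$$
Letting $\theta\uparrow\lambda-\delta$ gives the bound $B_n(\delta)e^{o(r)}$. Hence $\hat\Delta_n/\Delta_n\xrightarrow{p}1$, and
$$\widehat\gamma_n-\gamma_r(t)=(1+o_p(1))\frac{T_n}{b\tau\Delta_n}.\tag{A.14}$$
The rate follows because $J(\delta)\to\kappa$ as $\delta\uparrow\min(1/2,\lambda-c)$. ∎

**Proof of Theorem 4.2**

If $F\in\mathscr M_\gamma$, apply Theorem 4.1 with $c=0$.

For the converse, set $\gamma_r(t)=1$ when $V_r$ is infinite. We first show that $\widehat\gamma^{(r)}_{n,tn}\xrightarrow{p}\gamma_r(t)$ in $[-\infty,1]$ for each fixed $r\ge1$.

Let $\hat D_r$ be (2.3) at $F_n$. Almost surely, its integrand eventually vanishes on a fixed left half-line, and it converges boundedly on compact intervals. If $V_r$ is finite, Jensen's inequality gives
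$$E\int_R^\infty\varphi(\bar F_n(w)/t)\,dw\le\int_R^\infty g_r\big(\bar F(w)/(ut)\big)\,dw\to0\qquad(R\to\infty).$$
So $\hat D_r(t)\xrightarrow{p}D_r(t)$, and likewise at $vt$. This proves the claim when $D_r(t)>0$. If $D_r(t)=0$, then $F$ has an atom of mass at least $t$ at its right endpoint, and $\hat D_r(vt)=0$ eventually.

If $V_r$ is infinite, then $\hat D_r(t)\to\infty$ almost surely by Fatou's lemma, because $\varphi(s)\asymp g_r(s)$ as $s\downarrow0$. Compact ranges of $w$ are then negligible. Since $\varphi(s/v)/\varphi(s)\to1/v$ as $s\downarrow0$, the estimator tends to $1$.

Now choose increasing $n_r\ge e^{r^2}$ such that
$$P\big(|\exp\widehat\gamma^{(r)}_{n,tn}-\exp\gamma_r(t)|>1/r\big)<1/r\qquad\text{for }n\ge n_r .$$
Put $r(n)=r$ for $n_r\le n<n_{r+1}$. Then $r(n)=o(\log n)$, and consistency along this sequence forces $\gamma_r(t)\to\gamma<1$. In particular all $V_r$ are finite. Theorem 3.1 gives $F\in\mathscr M_\gamma$. ∎

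**Proof of Theorem 4.3**

Fix $\delta$ with $1/2<\delta<\min(3/4,\lambda-c)$. Since $J(\delta)>J(1/2)$, the ratio $B_n(\delta)/B_n(1/2)$ decays like a power of $m$. Factors $e^{o(r)}=m^{o(1)}$ do not affect this comparison.

*Step 1: linearization.* Let $Z_i=\log(t/\xi_i)$, which has density $te^{-z}$ on $z>\log t$. Put
$$\Psi(z)=\int_{[-d,z)}\chi'(e^{-y})\,\mu_n(dy),\qquad U_n=\frac1m\sum_{i=1}^n\{\Psi(Z_i)-E\Psi(Z_i)\}.$$
Then $U_n=\int\chi'(e^{-z})\{N(z)/m-e^{-z}\}\mu_n(dz)$. Use the first bound of Lemma A.2, with $\min(1,p^{-1})\le p^{-\delta}$, and integrate as in (A.13). This gives
$$E|T_n-U_n|\le B_n(\delta)e^{o(r)}.\tag{A.15}$$

*Step 2: upper bounds on moments.* Suppose that $|h(y)|\le Ke^{\theta y}$ with $0\le\theta+\gamma<1/\alpha$, and let $H(z)=\int_{[-d,z)}h\,d\mu_n$. By (A.6), $|H(z)|\le Ke^{(\theta+\gamma)z+o(r+|z|)}$. Therefore
$$\big(nE|H(Z_1)/m|^\alpha\big)^{1/\alpha}\le Km^{1/\alpha-1}e^{o(r)}.\tag{A.16}$$
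Let $\Sigma_n^2=\operatorname{Var}U_n$ and $\alpha=1/(1-\delta)\in(2,4)$. Apply (A.12) and (A.16), first with exponent $2$ and $\theta\uparrow\lambda-1/2$, then with exponent $\alpha$ and $\theta\uparrow\lambda-\delta$. We obtain
$$\Sigma_n\le B_n(1/2)e^{o(r)},\qquad \big(nE|\Psi(Z_1)/m|^\alpha\big)^{1/\alpha}\le B_n(\delta)e^{o(r)}.\tag{A.17}$$

*Step 3: lower bound on the variance.* The function $\Psi$ vanishes for $z\le0$, and $P(Z_1>0)=t$. The Cauchy–Schwarz inequality gives
$$\Sigma_n^2\ge\frac{1-t_0}m\int_0^\infty\Psi(z)^2e^{-z}\,dz .$$
By (A.9), uniformly in $z\ge\varepsilon r$,
$$\chi'(e^{-z})/k(z)=(1-r/z)(v^{r/z}-v^\lambda)+o(1).\tag{A.18}$$

Let $s_1=1/(\lambda-1/2)$. Choose $s<s'<s''<s_1$ so close to $s_1$ that $[s,s'']$ contains neither $1$ nor $1/\lambda$. For large $n$, the ratio (A.18) then has constant sign and is bounded away from zero on $[sr,s''r]$.

Let $z\in[s''r-1,s''r]$. By (A.7) and (A.9), the part of $\Psi(z)$ from $[sr,z)$ has modulus at least $e^{r\{\Phi(s')+s'\}+o(r)}$. By (A.6) and (A.12) with $\theta=1/s$, the part from $[-d,sr)$ has modulus at most $e^{r\{\Phi(s)+s\}+o(r)}$. The first part dominates, because $\Phi(s)+s$ is strictly increasing on $(0,s_1]$. Thus
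$$m\Sigma_n^2\ge e^{r\{2\Phi(s')+2s'-s''\}+o(r)}.$$
Let $s\uparrow s_1$, and note that $2\Phi(s_1)+s_1=2\log s_1$. Together with (A.17), this proves $\Sigma_n=B_n(1/2)e^{o(r)}$.

*Step 4: normality.* By (A.17) and Step 3, Lyapunov's condition holds, so $U_n/\Sigma_n\xrightarrow{d}\mathcal N(0,1)$. By (A.15), the same is true of $T_n/\Sigma_n$. The definition of $\sigma_n$ reads $\sigma_n=\Sigma_n/(b\tau\Delta_n)$. Now (A.14) gives the normal limit with norming $\sigma_n$, and Lemma A.1 gives the stated order of $\sigma_n$.

*Step 5: studentization.* On $\Omega_R$, we have $\widehat\sigma_n=\hat\Sigma_n/(b\hat\tau\hat\Delta_n)$. Here $\hat\Sigma_n^2$ is $n/m^2$ times the empirical variance of
$$\hat\Psi_i=\int_{[-d,Z_i)}\big\{\chi'(e^{-\hat z})-(\hat\tau-\tau)\varphi'(e^{-\hat z})\big\}\,\mu_n(dz),\qquad i=1,\dots,n.$$
In this integral $N(z)\ge1$. By (A.11) and (A.12), for any fixed $\theta,\theta'>0$,
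$$|\chi'(e^{-\hat z})-\chi'(e^{-z})|\le C\theta^{-r}e^{\theta z}(e^z/m)^{\delta-1/2},\qquad |\varphi'(e^{-\hat z})|\le C\theta'^{-r}e^{\theta'z}.$$
Apply (A.16) with exponent 2 to these deterministic majorants, letting $\theta\uparrow\lambda-\delta$ and $\theta'\uparrow\lambda-1/2$. We get
$$\frac1m\Big(\sum_i\{\hat\Psi_i-\Psi(Z_i)\}^2\Big)^{1/2}=O_p\Big(\big\{B_n(\delta)+|\hat\tau-\tau|B_n(1/2)\big\}e^{o(r)}\Big)=o_p(\Sigma_n),$$
since $\hat\tau-\tau$ is polynomially small by Theorem 4.1.

Let $\eta_i=\{\Psi(Z_i)-E\Psi(Z_i)\}/(m\Sigma_n)$. Lyapunov's condition implies $\sum_i\eta_i^2\xrightarrow{p}1$, and clearly $(\sum_i\eta_i)^2/n\xrightarrow{p}0$. Hence $\hat\Sigma_n/\Sigma_n\xrightarrow{p}1$, and so $\widehat\sigma_n/\sigma_n\xrightarrow{p}1$. ∎

**Proof of Theorem 4.4**

Let $\rho_n$ be the image of $M(t)\mu_n/\{\lambda M(1/n)\}$ under $z\mapsto p=me^{-z}$. It is carried by $(0,me^d]$. By (A.1) and (2.2), $\rho_n\to p^{-\gamma-1}dp$ vaguely on $(0,\infty)$. Since $Q(s/2)-Q(s)\le2M(s)$, (A.5) gives
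$$\rho_n(p/2,p]\le C_\varepsilon\,p^{-\gamma}\max(p^\varepsilon,p^{-\varepsilon}),\qquad p\le me^d .\tag{A.19}$$

Put $\tilde\chi(p)=\chi(p/m)/\varphi(1/m)$ and $e_0=v^c-v^\lambda>0$. By (A.9), locally uniformly on $(0,\infty)$,
$$\tilde\chi(p)\to e_0p^{1-c},\qquad \tilde\chi'(p)\to e_0(1-c)p^{-c}.$$
Let $\theta_n=(r-1)/\ell$, which tends to $c$. As $r/\ell$ is bounded,
$$m\varphi(1/m)=k(\ell)\asymp\frac{\ell^{r-1}}{(r-1)!}\asymp r^{-1/2}\theta_n^{1-r}e^{\theta_n\ell}.$$
Hence (A.12) with $\theta=\theta_n$ yields
$$|\tilde\chi^{(i)}(p)|\le Cp^{1-\theta_n-i},\qquad i=0,1,2 .\tag{A.20}$$

Formula (A.14) now reads
$$\frac{\widehat\gamma_n-\gamma_r(t)}{\varsigma_n}=(1+o_p(1))\frac{S_n}{e_0},\qquad S_n:=\int\{\tilde\chi(N_p)-\tilde\chi(p)\}\,\rho_n(dp).$$
We also have $M(1/n)/M(t)=m^{\gamma+o(1)}$, $k(\ell)=m^{c-c\log c+o(1)}$ and $\Delta_n=m^{-c\log\lambda+o(1)}$. These give $\varsigma_n=m^{-\kappa+o(1)}$ whenever $1/2\le\gamma+c<1$.

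(a) By Lemma A.2 and (A.20), the integrand of $S_n$ has expected modulus at most $Cp^{1-\theta_n}\min(1,p^{-1/2})$. Sum over dyadic blocks using (A.19). Since $1/2<\gamma+c<1$, the part of $S_n$ from outside $[1/R,R]$ is $O(R^{-\varepsilon})$ in $L^1$ for some $\varepsilon>0$, uniformly for large $n$. The same estimate applies to the integral defining $S_{\gamma,c}$, which therefore converges absolutely almost surely.

On bounded intervals, the points $n\xi_i$ converge in law to those of $\Pi$. The limit of $\rho_n$ has no atoms, so the part of $S_n$ from $[1/R,R]$ converges in law to the corresponding part of $e_0S_{\gamma,c}$. Letting $R\to\infty$ proves the convergence.

Given all points of $\Pi$ except the first, $S_{\gamma,c}$ is strictly decreasing in the first point, whose conditional law is uniform. So the law of $S_{\gamma,c}$ is continuous.

To exclude normality, put $\eta=1-\gamma-c\in(0,1/2)$ and choose $\eta'\in(\eta,1/2)$. For $T\ge1$, consider the event
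$$|\Pi(p)/p-1|\le\tfrac12(T/p)^{\eta'}\quad\text{for all }p\ge T .$$
Apply the exponential maximal inequality on the blocks $[2^jT,2^{j+1}T]$. The event fails with probability at most
$$\sum_{j\ge0}2\exp\{-T2^{j(1-2\eta')}/C\}\le C'e^{-T/C}.$$
On the event,
$$S_{\gamma,c}\ge-\int_0^Tp^{\eta-1}dp-C\int_T^\infty(T/p)^{\eta'}p^{\eta-1}dp\ge-C'T^\eta .$$
Thus $P(S_{\gamma,c}<-x)\le C\exp(-x^{1/\eta}/C)$ for large $x$. Since $1/\eta>2$, no nondegenerate normal law satisfies this bound.

(b) By Lemma A.2, (A.19) and (A.20), the part of $S_n$ from $p\le1$ is bounded in $L^1$. So is the linearization error on $p>1$. Therefore
$$S_n=\sum_{i=1}^n\{H_n(n\xi_i)-EH_n(n\xi_i)\}+O_p(1),\qquad H_n(y):=\int_{p>\max(1,y)}\tilde\chi'(p)\,\rho_n(dp).$$
For each small $\varepsilon>0$ and large $n$, we have $|H_n(y)|\le C\max(1,y)^{-1/2+\varepsilon}$. Also $H_n(y)=0$ for $y\ge me^d$, and $H_n(y)\to2e_0(1-c)y^{-1/2}$ for each $y\ge1$.

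The variance $s_n^2$ of the sum lies between $(1-\sqrt{t_0})\int_0^\infty H_n^2$ and $\int_0^\infty H_n^2$. Since $c\ne1$, Fatou's lemma gives $s_n\to\infty$, while the bound on $H_n$ gives $s_n=m^{o(1)}$. The summands are uniformly bounded, so Lindeberg's theorem applies. The claim follows with $\sigma_n^*=\varsigma_ns_n/e_0$. ∎

## References

Anderson, C. W. (1970). Extreme value theory for a class of discrete distributions with applications to some stochastic processes. *J. Appl. Probab.* 7, 99–113.

Arab, I., Hadjikyriakou, M. and Oliveira, P. E. (2019). On the limit behavior of iterated equilibrium distributions for the Gamma and Weibull families. arXiv:1901.01793.

Ben Arous, G., Bogachev, L. V. and Molchanov, S. A. (2005). Limit theorems for sums of random exponentials. *Probab. Theory Related Fields* 132, 579–612.

Bertail, P., Clémençon, S. and Fernández, C. (2024). Tail index estimation for discrete heavy-tailed distributions. arXiv:2407.05281.

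Bingham, N. H., Goldie, C. M. and Teugels, J. L. (1987). *Regular Variation*. Cambridge University Press.

Cadena, M. (2015). A simple estimator for the $\mathcal M$-index of functions in $\mathcal M$. arXiv:1506.05750.

Cadena, M. and Kratz, M. (2014). An extension of the class of regularly varying functions. arXiv:1411.5276.

Canto e Castro, L. and Dias, S. (2011). Generalized Pickands' estimators for the tail index parameter and max-semistability. *Extremes* 14, 429–449.

Chen, T. (2021). Thesis, as cited in Li and Polak (2024a).

Csörgő, S., Haeusler, E. and Mason, D. M. (1991). The asymptotic distribution of extreme sums. *Ann. Probab.* 19, 783–811.

de Haan, L. and Ferreira, A. (2006). *Extreme Value Theory: An Introduction*. Springer.

Drees, H. (1995). Refined Pickands estimators of the extreme value index. *Ann. Statist.* 23, 2059–2080.

Hall, P. and Welsh, A. H. (1984). Best attainable rates of convergence for estimates of parameters of regular variation. *Ann. Statist.* 12, 1079–1084.

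Harkness, W. L. and Shantaram, R. (1969). Convergence of a sequence of transformations of distribution functions. *Pacific J. Math.* 31, 403–415.

Jedidi, W., Bouzeffour, F. and Harthi, N. (2024). Contribution to an open problem of Harkness and Shantaram. *Math. Methods Appl. Sci.* 47(13).

Kasahara, Y. (1978). Tauberian theorems of exponential type. *J. Math. Kyoto Univ.* 18, 209–219.

Li, Y. and Polak, P. (2024a). Asymptotic normality of the Conditional Value-at-Risk based Pickands estimator. arXiv:2401.11096.

Li, Y. and Polak, P. (2024b). Smoothing the Conditional Value-at-Risk based Pickands estimators. arXiv:2409.15677.

Mason, D. M. (1982). Laws of large numbers for sums of extreme values. *Ann. Probab.* 10, 754–764.

Mason, D. M. and Shorack, G. R. (1992). Necessary and sufficient conditions for asymptotic normality of $L$-statistics. *Ann. Probab.* 20, 1779–1804.

Pickands, J. (1975). Statistical inference using extreme order statistics. *Ann. Statist.* 3, 119–131.

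Rockafellar, R. T. and Royset, J. O. (2018). Superquantile/CVaR risk measures: second-order theory. *Ann. Oper. Res.* 262, 3–28.

Segers, J. (2005). Generalized Pickands estimators for the extreme value index. *J. Statist. Plann. Inference* 128, 381–396.

Yun, S. (2002). On a generalized Pickands estimator of the extreme value index. *J. Statist. Plann. Inference* 102, 389–409.
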